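# Sharp dimension limits for testing selection on observables in Gaussian panels with refreshment samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Franguridi and Kapteyn (2026) use a refreshment sample to test the missing at random (MAR) assumption in parametric panel models of fixed dimension. Their statistic estimates the squared Hellinger distance $T$ between the MAR distribution and the additively nonignorable one. We determine how far such testing can be extended in their Gaussian model when the number $d$ of first-period variables grows with the panel size $n$. We assume a scalar second-period outcome, a well-conditioned covariance matrix, a retention rate bounded away from zero, and a refreshment sample at least proportional to $n$. Then MAR can be tested with uniform consistency if and only if $d\le n^{1+o(1)}$. This limit does not move when both marginal distributions are known exactly. When the first-period distribution is known, we also find the smallest detectable value of $T$. It is $n^{-2/(2+b)+o(1)}$ for $d=n(\log n)^b$ with $b>0$, and it lies between $(c\eta)^{2/\eta}$ and $(C\eta)^{2/\eta}$ for $d=n^{1+\eta}$ with $0<\eta\le1$. Both rates arise because a selection probability cannot exceed one.

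## 1 Introduction

A refreshment sample gives empirical content to the assumption that panel attrition is missing at random (MAR): the reweighted stayers must reproduce the second-period distribution. Franguridi and Kapteyn (2026) build a test on this restriction. They compare the joint density implied by MAR with the density implied by the additively nonignorable (AN) model of Hirano et al. (2001), computed by raking as in Franguridi et al. (2025). In parametric models of fixed dimension, the estimated squared Hellinger distance $T$ between these densities is of order $1/n$ under the null.

MAR is usually defended by conditioning on many first-period variables. We ask how many can be used before the assumption stops being testable. We work in the Gaussian model with log-quadratic selection from their simulations, with $d$ first-period variables and a scalar second-period outcome. Throughout, covariance eigenvalues are bounded above and below, the retention rate is bounded below, and the refreshment sample is at least proportional to $n$.

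Our main result is a lower bound that holds even if the researcher knows both marginal distributions. When the first-period distribution is known, a test attains it. For $d=n(\log n)^b$ with $b>0$, the smallest detectable value of $T$ is then
$$n^{-2/(2+b)+o(1)}.$$
Thus each logarithmic factor in the dimension changes the polynomial rate. For $d=n^{1+\eta}$, some violations of fixed size escape every test. It follows that uniformly consistent testing is possible exactly when $d\le n^{1+o(1)}$. This last statement does not require the first-period distribution to be known.

The rates have a simple source. A selection probability is at most one, so attrition can only shrink a Gaussian covariance matrix, and the total shrinkage is bounded. Selection on $m$ hidden factors therefore moves each by about $1/m$. We link these factors in a chain and let the outcome depend on its two ends. The relative sign of the two loadings decides whether MAR holds, and we show that this sign cannot be learned.

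The closest earlier work concerns the explained variance in a linear regression. With a known design covariance, it can be estimated whenever $d=o(n^2)$ (Dicker, 2014). With an unknown covariance, Verzelen and Gassiat (2018) prove inconsistency when $d$ exceeds $n$ by a power. Kong and Valiant (2018) give upper and lower bounds of the form $n=d^{1-1/\log(1/\epsilon)}$ for fixed accuracy $\epsilon$. Our moment estimators, and the sufficiency half of Theorem 2, follow their method. These lower bounds rely on an unknown design covariance, whereas ours holds for a known design. Exact exponents also require chains of growing length, for which the factor $m^{O(m)}$ in the error bound of Kong and Valiant is too large.

For missing data, Celentano and Wainwright (2023) and Chen et al. (2024) estimate means under MAR with single-index selection and $d$ proportional to $n$. Verchand et al. (2026) and Diakonikolas et al. (2026) estimate Gaussian means under bounded nonignorable selection without a refreshment sample.

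Three ideas in our proofs come from elsewhere. Interpolation at the largest eigenvalues is the argument for superlinear convergence of conjugate gradients (Winther, 1980). Deriving decay of dependence from log-concavity is standard for spin systems (e.g., Otto and Reznikoff, 2007). Raising the retention rate in small steps resembles sprinkling in percolation theory.

Section 2 sets up the model. Section 3 gives the results, the undetectable alternatives, and the test. Section 4 concludes. The Appendix proves the two main technical lemmas.

## 2 Framework

Let $Z_1\in\mathbb R^d$ and $Z_2\in\mathbb R$ have joint density $f$ with marginals $f_1,f_2$. Let $S$ indicate staying in the panel, let $p(z_1,z_2)=\mathbb P(S=1\mid Z_1=z_1,Z_2=z_2)$, and let $f^s$ be the density among stayers. We observe $n$ independent copies of $(Z_1,S,SZ_2)$ and an independent sample of size $n_r$ from $f_2$.

**Assumption 1.** *For fixed constants $L>1$ and $\pi_0\in(0,1)$:*

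*(i) $f$ is Gaussian, and the eigenvalues of its covariance matrix lie in $[1/L,L]$.*

*(ii) $p(z_1,z_2)=\exp(k_1(z_1)+k_2(z_2))\le1$, where $k_1,k_2$ are polynomials of degree at most two.*

*(iii) $\mathbb P(S=1)\ge\pi_0$.*

*(iv) $n_r\ge n/L$. The value $n_r=\infty$ is allowed and means that $f_2$ is known.*

**Assumption 2.** *$Z_1\sim N(0,I_d)$.*

Assumption 1(i)–(ii) is the Gaussian AN model, in which MAR means that $k_2$ is constant. Assumption 2 says that $f_1$ is known and has been standardized.

The AN density is $f$ itself, and $f_{\rm MAR}(z_1,z_2)=f_1(z_1)f^s(z_2\mid z_1)$. The population value of the Franguridi–Kapteyn statistic is therefore
$$T=\frac12\int\Big(\sqrt{f}-\sqrt{f_{\rm MAR}}\Big)^2 .$$
Let $T^*$ be the infimum of those $\epsilon$ for which some test has size at most $0.05$ over all MAR models and power at least $0.95$ over all models with $T\ge\epsilon$, under Assumption 1. Define $T^\circ$ in the same way under Assumptions 1 and 2. Clearly $T^\circ\le T^*$.

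Below, $c,C$ are positive constants that depend only on $(L,\pi_0)$ and may change between occurrences. We write $R=\max(1,d/n)$.

**Lemma 1.** *Under Assumption 1, $f^s$ is Gaussian. In coordinates where $f$ is standard normal, write $f^s=N(\mu,I-\Delta)$. Then*
$$0\preceq\Delta\preceq(1-\pi_0^2)I,\qquad \operatorname{tr}\Delta+|\mu|^2\le2\log(1/\pi_0).$$
*The same holds for the first marginals of $f$ and $f^s$.*

*Proof.* The density $f^s=pf/\mathbb P(S=1)$ is log-quadratic and at most $f/\pi_0$. A bounded ratio forces $\Delta\succeq0$. Evaluating the ratio at $\mu$ gives $-\log\det(I-\Delta)+|\mu|^2\le2\log(1/\pi_0)$, which implies both remaining bounds. The inequality $f^s\le f/\pi_0$ passes to marginals. ∎

Let $(\mu_1,\Sigma_1)$ and $(\mu_2,v_2)$ be the means and variances of $Z_1$ and $Z_2$. A superscript $s$ denotes the same quantities among stayers. Put $\omega=\operatorname{Cov}(Z_1,Z_2\mid S=1)$ and $\beta=(\Sigma_1^s)^{-1}\omega$. The second marginal of $f_{\rm MAR}$ has mean and variance
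$$\mu_{\rm MAR}=\mu_2^s+\beta'(\mu_1-\mu_1^s),\qquad v_{\rm MAR}=v_2^s+\beta'(\Sigma_1-\Sigma_1^s)\beta. \tag{1}$$

**Lemma 2.** *Under Assumption 1,*
$$c\,(v_2-v_{\rm MAR})^2\le T\le C\{(\mu_2-\mu_{\rm MAR})^2+(v_2-v_{\rm MAR})^2\}.$$

*Proof.* Write $Z_2\mid Z_1\sim N(g(Z_1),\sigma^2)$ and $V=\operatorname{Var}g(Z_1)\le L$, where $\sigma^2\ge1/L$. The polynomial $k_2$ is bounded above, hence concave. Among stayers, the conditional law is thus $N(\mu_{\rm MAR}+\rho(g(Z_1)-\mu_2),\rho\sigma^2)$ for some $\rho\le1$, and Lemma 1 gives $\rho\ge c$. Therefore
$$v_2-v_{\rm MAR}=(1-\rho)\sigma^2+(1-\rho^2)V\ge(1-\rho)/L$$
and
$$4T\le2\operatorname{KL}(f_{\rm MAR},f)=\rho-1-\log\rho+\frac{(1-\rho)^2V+(\mu_2-\mu_{\rm MAR})^2}{\sigma^2}.$$
This gives the upper bound. For the lower bound, $T$ is at least the squared Hellinger distance between the second marginals, which are normal with variances in $[c,C]$. ∎

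## 3 Limits of testing

### 3.1 Separation rates

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) Let $d/n\to\infty$ and $\log d/\log n\to1$. Define $K\ge1$ by $(K^2d/n)^K=n$. Then $K\to\infty$ and*
$$\log(1/T^\circ)=(2+o(1))\,K\log K .$$
*In particular, if $d=\lceil n(\log n)^b\rceil$ with $b>0$, then $T^\circ=n^{-2/(2+b)+o(1)}$.*

*(ii) If $d=\lceil n^{1+\eta}\rceil$ with fixed $\eta\in(0,1]$, then for all large $n$,*
$$(c\eta)^{2/\eta}\le T^\circ\le(C\eta)^{2/\eta}.$$

*Proof.* We use Propositions 1 and 2 below.

(i) Since $\log R=o(\log n)$, we have $K\to\infty$. Also $K\le\log n$ eventually. Proposition 2 with $m=\lfloor K\rfloor$, together with $R^K/n=K^{-2K}$, gives the upper bound on $T^\circ$.

For the lower bound, we may pass to a subsequence along which $\log R/\log K$ has a limit in $[0,\infty]$. If the limit is infinite, apply Proposition 1(a) with $m=\lceil\log n/\log(R/C)\rceil+1$. If it is finite, then $\log n=O(K\log K)$, so $\log K\sim\log\log n$. In that case apply Proposition 1(b) with $m=\lceil\log n/\log(R/(C\tau^2))\rceil+2$. In both cases $m\sim K$ and $\log(1/\tau)\sim\log K$, which gives the claim.

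For $R\sim(\log n)^b$, we have $K\sim\log n/((2+b)\log\log n)$.

(ii) For the lower bound, apply Proposition 1(a) with $m=\lfloor1/\eta\rfloor+1$. For $\eta<1/2$, the upper bound follows from Proposition 2 with $m=\lceil1/\eta\rceil-1$ and the inequality $\eta^{-2}\le e^{2/\eta}$. For $\eta\ge1/2$, it follows from $T\le1$. ∎

The lower bounds apply to $T^*$ as well. They yield the exact limit of consistent testing when all three input distributions are unknown.

**Theorem 2.** *Under Assumption 1, $T^*\to0$ if and only if $\limsup\log d/\log n\le1$. The same holds for $T^\circ$, including when $n_r=\infty$.*

*Proof.* If $d\ge n^{1+\eta}$ along a subsequence, Proposition 1(a) with a fixed $m>\max(1,1/\eta)$ bounds $T^\circ$ away from zero. The converse is Proposition 3. ∎

### 3.2 Undetectable alternatives

**Proposition 1.** *There are constants $c_0,c,C$ with the following property. Let $d/n\to\infty$ and $2\le m\le\log n$. Suppose that either*

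*(a) $\tau=c_0/m$ and $n(Cn/d)^m\to0$, or*

*(b) $\tau=c_0/\log n$ and $n(C\tau^2n/d)^{m-1}\to0$.*

*Then there are two priors, one on MAR models and one on models with $T\ge(c\tau)^{2(m-1)}$, whose mixture distributions for the data have total variation distance tending to zero. All these models satisfy Assumptions 1 and 2 and share the same $f_2$. In particular, $T^\circ\ge(c\tau)^{2(m-1)}$ for large $n$.*

*Proof.* In both cases $m\tau\le c_0$. We take $c_0$ and a constant $\alpha>0$ sufficiently small.

*Step 1: a chain of hidden factors.* Let $\Theta$ be a $d\times m$ matrix with independent $N(0,1/d)$ entries, common to all units. For each unit, draw independent $Z_1\sim N(0,I_d)$ and $\zeta\sim N(0,I_m)$. Put $u=\Theta'Z_1$ and
$$w_{2j-1}=\frac{u_j+\zeta_j}{\sqrt2},\qquad w_{2j}=\frac{u_j-\zeta_j}{\sqrt2},\qquad j=1,\dots,m.$$
Let $A$ be the symmetric $2m\times2m$ matrix with $2$ on the diagonal, $A_{2j,2j+1}=A_{2j+1,2j}=1$ for $j<m$, and zeros elsewhere. Define
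$$Q=(I-\tau A)^{-1}-I,\qquad H=\tfrac12w'Qw,\qquad\theta=\tfrac12(1+\pi_0).$$
Then $0\preceq Q\preceq4\tau I$, and $Q$ is block diagonal with blocks $\{1\},\{2,3\},\dots,\{2m-2,2m-1\},\{2m\}$. A unit stays with probability $\theta e^{-H}$. If it stays, it reports
$$Z_2=\alpha(w_1\pm w_{2m})+\varepsilon,$$
where $\varepsilon\sim N(0,1)$ is independent. Let $\mathcal Q_\pm$ be the resulting laws of the observed panel, with $\Theta$ integrated out.

The law of $(S,SZ_2)$ given $u$ does not involve $\Theta$, so we may compute it as if $u\sim N(0,I_m)$. In that case stayers have $w\sim N(0,I-\tau A)$ and $u\sim N(0,I-\tau J)$. Here $J$ is tridiagonal with diagonal entries $2$ and adjacent entries $1/2$, so $I\preceq J\preceq3I$. Among stayers,
$$\operatorname{Cov}(u,Z_2)=\omega_\pm:=\frac{\alpha(1-2\tau)}{\sqrt2}(e_1\pm e_m),$$
and the variance of $Z_2$ does not depend on the sign. It follows that $\pi(u):=\mathbb P(S=1\mid u)$ is log-quadratic with
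$$\pi(u)\le\theta e^{-\tau|u|^2/2}. \tag{2}$$
Moreover, $Z_2\mid u,S=1\sim N(b_\pm'u,\sigma_\pm^2)$, where $b_\pm=(I-\tau J)^{-1}\omega_\pm$, $|b_\pm|\le2\alpha$, and $\sigma_\pm^2\ge1$.

Put $v_\pm=\sigma_\pm^2+|b_\pm|^2$. Formula (1) and the identity $\tau J(I-\tau J)^{-2}=\sum_{l\ge1}l(\tau J)^l$ give
$$v_+-v_-=2\alpha^2(1-2\tau)^2\sum_{l\ge1}l\,[(\tau J)^l]_{1m}.$$
All terms are nonnegative and $[J^{m-1}]_{1m}=2^{-(m-1)}$. Hence
$$\alpha^2(\tau/2)^{m-1}\le v_+-v_-\le C\alpha^2\tau. \tag{3}$$

*Step 2: the two models.* We use the following standard bound (Davidson and Szarek, 2001). The singular values of an $N\times d$ standard Gaussian matrix with $N\le d$ lie within $\sqrt N+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$. Thus $G=\Theta'\Theta$ satisfies $\|G-I\|\le1/2$ with probability tending to one. Our priors draw $\Theta$ conditionally on this event.

Put $s_\pm^2=v_\pm-b_\pm'Gb_\pm\ge1/2$. In both models, $Z_1\sim N(0,I_d)$, $\mathbb P(S=1\mid Z_1)=\pi(u)$, and stayers have $Z_2\mid Z_1\sim N(b_\pm'u,s_\pm^2)$. Then $v_{\rm MAR}=v_\pm$.

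For the sign $+$, complete the model by MAR, so that $f_2=N(0,v_+)$.

For the sign $-$, let the population have $Z_2\mid Z_1\sim N(\rho b_-'u,\rho s_-^2)$, where $\rho>1$ solves $\rho s_-^2+\rho^2b_-'Gb_-=v_+$. Again $f_2=N(0,v_+)$. Since $\rho v_-\le v_+$, (3) gives $\rho-1\le C\alpha^2\tau$. The selection probability that produces the prescribed stayers is
$$p(z_1,z_2)=\pi(u)\sqrt\rho\,\exp\left\{\frac{(\rho-1)(b_-'u)^2}{2s_-^2}-\frac{(\rho-1)z_2^2}{2\rho s_-^2}\right\}.$$
It is additive and log-quadratic. For small $\alpha$ we have $\theta\sqrt\rho\le1$ and $(\rho-1)|b_-|^2/s_-^2\le\tau$, so (2) gives $p\le1$.

In both models, the covariance matrix of $(Z_1,Z_2)$ is within $C\alpha$ of the identity in operator norm. Also $\mathbb P(S=1)\ge\theta(1-\mathbb EH)\ge\theta(1-5m\tau)\ge\pi_0$. Assumptions 1 and 2 therefore hold. By Lemma 2 and (3), the second model has $T\ge(c\tau)^{2(m-1)}$.

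*Step 3: indistinguishability.* The refreshment sample has the same law in all these models, so only the panel matters. Given $\Theta$, replacing $s_\pm^2$ by $\sigma_\pm^2$ changes the law of the panel by at most $C\sqrt n\,|b_\pm'(G-I)b_\pm|$ in total variation, by Pinsker's inequality. This bound has mean $O(\sqrt{n/d})$, which tends to zero. It therefore suffices to compare $\mathcal Q_+$ with $\mathcal Q_-$.

Let $X$ be the $n\times d$ matrix of first-period data and $W=XX'/d$. Given $X$, the columns of $X\Theta$ are independent $N(0,W)$. With probability tending to one, $B=I-W^{-1}$ has norm at most $\kappa=5\sqrt{n/d}$. Fix such an $X$.

Now let $w_s\in\mathbb R^n$ collect the $s$-th coordinate of $w$ across units. The density of $(w_1,\dots,w_{2m})$ is proportional to
$$\exp\Big\{-\frac12\sum_{s=1}^{2m}|w_s|^2+\frac14\sum_{j=1}^m(w_{2j-1}+w_{2j})'B(w_{2j-1}+w_{2j})\Big\}. \tag{4}$$
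Let $\nu$ be the joint law of $w$ and $S=(S_1,\dots,S_n)$, and let $\tilde\nu$ be the law obtained by replacing $w_1$ with $-w_1$. The law $\nu$ is invariant under $w\mapsto-w$. Hence the rule $Z_2=\alpha(w_1+w_{2m})+\varepsilon$ generates $\mathcal Q_+(\cdot\mid X)$ under $\nu$ and $\mathcal Q_-(\cdot\mid X)$ under $\tilde\nu$.

Under (a) or (b), Lemma 3 shows that the Kullback–Leibler divergence between the two laws of $(S,w_1,w_{2m})$ tends to zero, uniformly over such $X$. Pinsker's inequality completes the proof. ∎

**Lemma 3.** *Let $D$ be the divergence between the laws of $(S,w_1,w_{2m})$ under $\nu$ and $\tilde\nu$. Suppose $\|B\|\le\kappa\le c_0$, where $c_0$ is a sufficiently small constant.*

*(a) If $\tau\le c_0/m$, then $D\le n\kappa^{2m}$.*

*(b) If $\tau\le c_0/\log n$, then $D\le n(C\kappa^2\tau^2)^{m-1}+1/n$.*

The proof is in Appendix A. Part (b) is what gives the exact exponent. It gains a factor $\tau^2$ at every link of the chain, although the leavers are not Gaussian and their likelihood couples all the links.

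**Remark 3.1.** Appending independent standard normal coordinates to $Z_2$ changes neither $T$ nor the information in the data. The lower bounds thus hold for second-period vectors of any dimension.

### 3.3 Tests that attain the bounds

Say that a random matrix or vector $\hat A$ estimates $A$ with *noise level* $V\ge1$ if $\mathbb E\hat A=A$ and $\operatorname{Var}(a'\hat Ab)\le V/n$ for all unit vectors $a,b$. Under Assumption 1, Gaussian sample means and covariance matrices from at least $cn$ observations have noise level $C$.

Suppose that $\hat A_1,\hat A_2$ are independent, have inner dimension at most $d$, have means of norm at most $C$, and have noise levels $V_1,V_2$. Conditioning on $\hat A_2$ gives
$$\operatorname{Var}(a'\hat A_1\hat A_2b)\le\frac{V_1}{n}\Big(C^2+\frac{dV_2}{n}\Big)+\frac{C^2V_2}{n}. \tag{5}$$
Thus the product has noise level $CRV_1V_2$.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold, $d\ge n\ge C$, and $1\le m\le\log n$. Then*
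$$T^\circ\le(C/m)^{2m}+(CR)^m/n .$$

*Proof.* Put $\Delta=I-\Sigma_1^s$. For a model $P$, define
$$\vartheta(P)=\Big(\mu_2-\mu_2^s,\ \ v_2-v_2^s,\ \ (\omega'\Delta^j\omega)_{0\le j<m},\ \ (\omega'\Delta^j\mu_1^s)_{0\le j<m}\Big).$$
With probability at least $0.99$ there are at least $\pi_0n/2$ stayers. Given the selection indicators, they are independent draws from $f^s$. Split them into a fixed number of groups. Differencing pairs and dividing by $\sqrt2$ gives centered observations where these are needed.

Use separate groups to estimate $\omega$ twice, $\mu_1^s$ once, and the powers $\Delta^j$. By Lemma 4 in Appendix B, $\Delta^j$ can be estimated with noise level $C^jR^{j-1}$ for $1\le j<m$. By (5), every coordinate of $\vartheta$ then has an estimator with noise level $(CR)^m$. Chebyshev's inequality and a union bound give
$$\mathbb P\big(|\hat\vartheta-\vartheta(P)|_\infty\le r\big)\ge0.95,\qquad r=C^mR^{m/2}n^{-1/2}.$$
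Reject if the sup-norm distance from $\hat\vartheta$ to $\{\vartheta(P_0):P_0\text{ is a MAR model}\}$ exceeds $r$. This test has size at most $0.05$.

Suppose the test accepts on the event above. Then $|\vartheta(P)-\vartheta(P_0)|_\infty\le3r$ for some MAR model $P_0$. By (1),
$$\mu_2-\mu_{\rm MAR}=\mu_2-\mu_2^s+\omega'g_1(\Delta)\mu_1^s,\qquad v_2-v_{\rm MAR}=v_2-v_2^s-\omega'g_2(\Delta)\omega,$$
where $g_1(x)=1/(1-x)$ and $g_2(x)=x/(1-x)^2$. Both expressions vanish at $P_0$.

Pool the eigenvalues of $\Delta$ under $P$ and $P_0$ as $x_1\ge x_2\ge\dots$. By Lemma 1, they lie in $[0,1-\pi_0^2]$ and sum to at most $C$. On this interval, $|g^{(j)}|\le j!\,C^{j+1}$ for $g\in\{g_1,g_2\}$. Let $q$ be the polynomial of degree less than $m$ that interpolates $g$ at $x_1,\dots,x_m$, with multiplicity. Newton's formula shows that its coefficients have absolute sum at most $C^m$.

The interpolation error is zero at the nodes. At any other pooled eigenvalue $x\le x_m$, the inequality of arithmetic and geometric means gives
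$$|g(x)-q(x)|\le C^{m+1}\prod_{j\le m}(x_j-x)\le C^{m+1}\Big(\frac1m\sum_{j\le m}x_j\Big)^m\le(C/m)^m .$$
Replace $g$ by $q$ under both models and subtract. Since $|\omega|,|\mu_1^s|\le C$, we obtain at $P$
$$|\mu_2-\mu_{\rm MAR}|+|v_2-v_{\rm MAR}|\le C^mr+(C/m)^m .$$
By Lemma 2, $T$ is then at most the stated bound. Any model with larger $T$ is therefore rejected with probability at least $0.95$. ∎

**Proposition 3.** *Under Assumption 1, if $\limsup\log d/\log n\le1$, then $T^*\to0$.*

*Proof.* By Lemma 1, the eigenvalues of $\Sigma_1^s$ lie in $[\pi_0^2/L,L]$, and $|\mu_1-\mu_1^s|\le C$. Fix $\epsilon>0$. In (1), replace $(\Sigma_1^s)^{-1}$ by a fixed polynomial in $\Sigma_1^s$ that changes both expressions by at most $\epsilon/2$, uniformly over the model.

The new terms are finite sums of products of $\omega$, $\Sigma_1^s$, $\Sigma_1$, and $\mu_1-\mu_1^s$. Estimate each factor on a separate part of the panel. By (5), the resulting variances are at most $C_\epsilon R^{C_\epsilon}/n$, which tends to zero. Hence $\mu_2-\mu_{\rm MAR}$ and $v_2-v_{\rm MAR}$ can be estimated within $\epsilon$, with probability tending to one uniformly. Reject if either estimate exceeds $\epsilon$ in absolute value. Lemma 2 gives $\limsup T^*\le C\epsilon^2$. ∎

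## 4 Conclusion

In a well-conditioned Gaussian panel with a scalar outcome and retention bounded below, a refreshment sample keeps MAR testable with somewhat more covariates than respondents, but not with polynomially more. Exact knowledge of both marginals does not move this limit. When the first-period distribution is known, Theorem 1 gives the rate at which detection deteriorates.

Two questions remain open. With an unknown first-period distribution, our lower bounds and the consistency threshold hold, but we do not determine the exact rate. In addition, the test in Proposition 2 serves to establish sharpness, and we make no claim about its computational cost.

# Appendix

## A Proof of Lemma 3

### A.1 Setup and notation

Let $\nu_0$ have a density $e^{-V}$ with $\nabla^2V\succeq I/2$, or be a marginal of such a law. We use the Bakry–Émery logarithmic Sobolev inequality and two of its standard consequences (Bakry et al., 2014, Chapters 5 and 9). For any law $\nu_1$ with a smooth positive density and any Lipschitz function $F$,
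$$\operatorname{KL}(\nu_1,\nu_0)\le\int|\nabla\log(d\nu_1/d\nu_0)|^2\,d\nu_1, \tag{6}$$
$$\log\int e^{F-\int F\,d\nu_0}\,d\nu_0\le\operatorname{Lip}(F)^2, \tag{7}$$
$$|\operatorname{mean}(\nu_1)-\operatorname{mean}(\nu_0)|^2\le4\operatorname{KL}(\nu_1,\nu_0). \tag{8}$$

Write $\mathbb E,\tilde{\mathbb E}$ for expectations under $\nu,\tilde\nu$, and $H_i$ for the value of $H$ for unit $i$. Each part of the proof attaches finitely many binary marks to each unit, and $\mathcal M$ denotes all the marks. Their likelihood given $w$ is a product over units. It is unchanged by $w\mapsto-w$ and by $w_1\mapsto-w_1$. Therefore $\mathcal M$ has the same conditional law given $w$ under $\nu$ and $\tilde\nu$, and $(\mathcal M,w_1)$ has the same law under both.

For $g(w)=\theta'e^{-w'Q'w/2}$ with $Q'\succeq0$ and $\theta'<1$, the function $\log g$ is concave, and
$$\nabla^2\log(1-g)=\frac{g}{1-g}Q'-\frac{g}{(1-g)^2}Q'ww'Q'\preceq\frac{Q'}{1-\theta'}. \tag{9}$$
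In both parts, (9) will bound the Hessian of the log-likelihood of $\mathcal M$ above by $I/4$. Since $\kappa\le1/4$, (4) then shows that (6)–(8) apply under either law, conditionally on $\mathcal M$ and any of the $w_s$.

For $2\le s\le2m$, let $\mathcal F_s=(\mathcal M,w_1,w_s,\dots,w_{2m})$. Let $D_s$ be the divergence between the laws of $\mathcal F_s$ under $\nu$ and $\tilde\nu$. It is nonincreasing in $s$. The log-ratio of the two densities of $w$ is $w_1'Bw_2$, so
$$D_2=\mathbb E[w_1'Bw_2]=\tfrac12\operatorname{tr}\{B(W-I)\}\le n\kappa^2 .$$

For $s\ge3$, the two joint log-densities of $(w,\mathcal M)$ have the same gradient $\Lambda$ with respect to $(w_s,\dots,w_{2m})$. Apply (6) conditionally on $(\mathcal M,w_1)$ and differentiate under the integral sign. This gives
$$D_s\le\mathbb E|\Gamma|^2,\qquad\Gamma=\mathbb E[\Lambda\mid\mathcal F_s]-\tilde{\mathbb E}[\Lambda\mid\mathcal F_s]. \tag{10}$$
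Terms of $\Lambda$ that are functions of $\mathcal F_s$ cancel in $\Gamma$. Finally, (8) and the chain rule for divergences give
$$\mathbb E|\bar w|^2\le4D_{s-1},\qquad\bar w=\mathbb E[w_{s-1}\mid\mathcal F_s]-\tilde{\mathbb E}[w_{s-1}\mid\mathcal F_s]. \tag{11}$$

### A.2 Proof of part (a)

Write $H=\sum_{j=0}^mH^{(j)}$ according to the blocks of $Q$, and let $\theta_*=\theta^{1/(m+1)}$. Represent $S_i$ as the product of $m+1$ conditionally independent Bernoulli variables with success probabilities $\theta_*e^{-H_i^{(j)}}$. Take these variables as the marks. Since $1-\theta_*\ge(1-\theta)/(m+1)$ and the blocks are disjoint, (9) bounds the Hessian by $Cm\tau I\preceq I/4$.

For even $s\ge4$, a block starts at $s$. The only term of $\Lambda$ that is not a function of $\mathcal F_s$ is then $Bw_{s-1}/2$. By (10) and (11), $D_s\le\kappa^2D_{s-1}\le\kappa^2D_{s-2}$. Hence $D\le D_{2m}\le n\kappa^{2m}$. ∎

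### A.3 Proof of part (b)

The marks used in part (a) reveal too much to give the factor $\tau^2$. We instead compare panels with slightly different retention rates. Put
$$M=\lceil2\log_2n\rceil,\qquad\delta=\frac{1-\theta}{2M},\qquad\theta_t=\theta+t\delta\quad(0\le t\le M).$$
Then $\theta_t\le(1+\theta)/2<1$ and $\tau/\delta\le Cc_0$. With independent uniform variables $V_i$, let $S_i^t=1\{V_i\le\theta_te^{-H_i}\}$, so that $S^0=S$. Write $D_s^t$ for $D_s$ with marks $S^t$. The bound (9) is now at most $C\tau I$.

Given $(S^{t+1},w)$, the vector $S^t$ is obtained by deleting each stayer independently with probability $\delta/\theta_{t+1}$. This operation does not involve $w$. Hence the marks $(S^t,S^{t+1})$ also have divergence $D_s^{t+1}$, and $D_s^t\le D_s^{t+1}$.

We will show that, for $s\ge3$ and $t<M$,
$$D_s^t\le\rho_sD_{s-1}^{t+1}+\tfrac14D_s^{t+1},\qquad\rho_s=\begin{cases}C\kappa^2,&s\text{ even},\\ C\tau^2,&s\text{ odd}.\end{cases} \tag{12}$$
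Fix $s$ and $t$, and let $\mathcal F=\mathcal F_s$ with marks $S^t$.

*Step 1: the gradient.* Let $h_i$ be the gradient of $H_i$ with respect to coordinates $s,\dots,2m$ of unit $i$. Then $|h_i|^2\le8\tau H_i$. For even $s$, $h_i$ is a function of $\mathcal F$. For odd $s$, it is such a function plus $q\,w_{s-1,i}$ in its first coordinate, where $q=Q_{s-1,s}$ and $|q|\le4\tau$.

Put $\psi(x)=\theta_te^{-x}/(1-\theta_te^{-x})$. A stayer contributes $-h_i$ to $\Lambda$, and a leaver contributes $\psi(H_i)h_i$. Therefore $\Gamma=\Gamma^0+\Gamma^1$, where
$$\Gamma_i^1=(1-S_i^t)\big\{\mathbb E[\psi(H_i)h_i\mid\mathcal F]-\tilde{\mathbb E}[\psi(H_i)h_i\mid\mathcal F]\big\}.$$
The nonzero block of $\Gamma^0$ is $B\bar w/2$ for even $s$ and $(-qS_i^t\bar w_i)_i$ for odd $s$. By (11),
$$\mathbb E|\Gamma^0|^2\le\rho_sD_{s-1}^t. \tag{13}$$
Since $\psi(x),|\psi'(x)|\le Ce^{-x}$, the vector $\psi(H_i)h_i$ has norm at most $C\sqrt\tau$ and is $C\tau$-Lipschitz in the coordinates of unit $i$. In particular, $|\Gamma_i^1|\le C\sqrt\tau$.

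*Step 2: an observable proxy for the leavers' term.* Let $\xi_i=S_i^{t+1}-S_i^t$. Under both laws, given $(w,S^t)$, the $\xi_i$ are independent Bernoulli variables with means
$$p_i=(1-S_i^t)(\delta/\theta_t)\psi(H_i)\le C\delta e^{-H_i}.$$
Thus $F_i=(\theta_t/\delta)\xi_ih_i$ satisfies $\Gamma^1=\mathbb E[F\mid\mathcal F]-\tilde{\mathbb E}[F\mid\mathcal F]$.

We claim that, for any $\mathcal F$-measurable $\lambda=(\lambda_i)$ with $|\lambda_i|\le\delta/(3\sqrt\tau)$,
$$\log\tilde{\mathbb E}\Big[e^{\langle\lambda,\,F-\tilde{\mathbb E}[F\mid\mathcal F]\rangle}\,\Big|\,\mathcal F\Big]\le C_1\frac\tau\delta|\lambda|^2. \tag{14}$$
Indeed, $x_i=(\theta_t/\delta)\lambda_i'h_i$ satisfies $|x_i|\le\sqrt{H_i}$ and $x_i^2\le8\tau H_i|\lambda_i|^2/\delta^2$. Hence
$$\log\{1+p_i(e^{x_i}-1)\}\le p_ix_i+p_ix_i^2e^{|x_i|}\le p_ix_i+C\frac\tau\delta|\lambda_i|^2,$$
because $He^{\sqrt H-H}$ is bounded. By Step 1, $\sum_ip_ix_i$ is a $C\tau|\lambda|$-Lipschitz function of $w$. Applying (7) to it proves (14).

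*Step 3: an intermediate law.* Given $\mathcal F$, draw $\xi$ from $\nu(\cdot\mid\mathcal F)$, and then draw $w$ from $\tilde\nu(\cdot\mid\mathcal F,\xi)$. Write $\hat{\mathbb E}$ for expectation under this law. Its divergence from $\tilde\nu(\cdot\mid\mathcal F)$ equals the divergence $\mathcal K$ between the two conditional laws of $\xi$. By the chain rule, $\mathbb E\mathcal K=D_s^{t+1}-D_s^t\le D_s^{t+1}$.

Put $\Gamma^2=\mathbb E[F\mid\mathcal F]-\hat{\mathbb E}[F\mid\mathcal F]$. The variational inequality for the divergence and (14) give
$$\langle\lambda,\Gamma^1-\Gamma^2\rangle\le\mathcal K+C_1\frac\tau\delta|\lambda|^2 .$$
Take $\lambda=c_1(\delta/\tau)\Gamma^1$, with $c_1$ so small that $\lambda$ is admissible in (14) and $C_1c_1\le1/4$. Using $\langle\Gamma^1,\Gamma^2\rangle\le|\Gamma^1|^2/4+|\Gamma^2|^2$, we obtain
$$|\Gamma^1|^2\le2|\Gamma^2|^2+\frac{2\tau}{c_1\delta}\mathcal K. \tag{15}$$

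*Step 4: the factor $\tau^2$.* For even $s$, $F$ is a function of $(\mathcal F,\xi)$, so $\Gamma^2=0$.

For odd $s$, let $\bar w^+$ be the vector in (11) for the marks $S^{t+1}$. It is a function of $(S^{t+1},w_1,w_s,\dots,w_{2m})$. It is unchanged if we also condition on $S^t$, because the deletion does not involve $w$. The only nonzero coordinate of $\Gamma_i^2$ is therefore $(\theta_tq/\delta)\,\mathbb E[\xi_i\bar w_i^+\mid\mathcal F]$.

We have $\mathbb E[\xi_i\mid\mathcal F]\le C\delta$ by Step 2. We also have $\mathbb E[\xi_i\mid S^{t+1},w]\le C\delta$ by the deletion rule. Use the first bound in the Cauchy–Schwarz inequality, and the second after taking expectations:
$$\mathbb E|\Gamma^2|^2\le\frac{C\tau^2}{\delta}\sum_i\mathbb E\big[\xi_i(\bar w_i^+)^2\big]\le C\tau^2\,\mathbb E|\bar w^+|^2\le C\tau^2D_{s-1}^{t+1}. \tag{16}$$
Combining (10), (13), (15), and (16) proves (12), since $\tau/\delta\le Cc_0$ and $c_0$ is small.

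*Step 5: solving the recursion.* Put $\Pi_s=\prod_{l=3}^s(2\rho_l)$, with $\Pi_2=1$. For small $c_0$, all $\rho_s\le1/4$. We claim that
$$D_s^t\le n\kappa^2\big(\Pi_s+2^{-(M-t)}\big).$$
This holds for $s=2$ and for $t=M$, because every $D_s^t\le n\kappa^2$. It follows for the remaining cases by backward induction on $t$, using (12) together with $\rho_s\Pi_{s-1}+\Pi_s/4\le\Pi_s$ and $\rho_s+1/4\le1/2$. Finally,
$$D=D_{2m}^0\le n(C\kappa^2\tau^2)^{m-1}+1/n. \qquad∎$$

## B Estimating powers of a covariance matrix

Write $(N)_j=N(N-1)\cdots(N-j+1)$.

**Lemma 4.** *Let $x_1,\dots,x_N$ be independent $N(0,I_d-\Delta)$, where $0\preceq\Delta\preceq I_d$ and $N\le d$. For $1\le j\le\min(\sqrt d,N/2)$, put*
$$\hat M_j=\frac1{(N)_j}\sum_{i_1,\dots,i_j\ {\rm distinct}}(I-x_{i_1}x_{i_1}')\cdots(I-x_{i_j}x_{i_j}').$$
*Then $\mathbb E\hat M_j=\Delta^j$, and $\operatorname{Var}(a'\hat M_jb)\le C^j(d/N)^{j-1}/N$ for all unit vectors $a,b$.*

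*Proof.* Unbiasedness follows from independence. Write $x_i=(I-\Delta)^{1/2}g_i$ with $g_i$ standard normal, and put $\Xi_i=g_ig_i'-I$. Expanding the products expresses $a'(\hat M_j-\Delta^j)b$ as a sum of $2^j-1$ terms of the form
$$U=\frac{\pm1}{(N)_s}\sum_{i_1,\dots,i_s\ {\rm distinct}}a'B_0\Xi_{i_1}B_1\cdots\Xi_{i_s}B_sb,$$
where $1\le s\le j$ and the $B_l$ are deterministic with $\|B_l\|\le1$.

In $\mathbb EU^2$, two summands contribute only if their indices differ by a permutation $\sigma$. Also $\mathbb E[\Xi_{pq}\Xi_{p'q'}]=\delta_{pp'}\delta_{qq'}+\delta_{pq'}\delta_{qp'}$. Hence $(N)_s\mathbb EU^2$ is a sum over $\sigma$ and over orientations $\epsilon\in\{\pm1\}^s$, where $\epsilon_l$ selects one of these two pairings at position $l$.

Each pair $(\sigma,\epsilon)$ joins the matrices in the two copies of the product into two open strings and some closed loops. A string contributes at most $1$ in absolute value. A loop contributes a trace, which is at most $d$ in absolute value.

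A loop alternates between the two copies and uses only the inner matrices $B_1,\dots,B_{s-1}$. Call it short if it contains one matrix from each copy. Suppose exactly $r$ inner matrices of the first copy do not lie on short loops. Every other loop contains at least two of these, so there are at most $s-1-r/2$ loops in total.

If $B_l$ lies on a short loop, then $(\sigma(l),\epsilon_l)$ determines $(\sigma(l+1),\epsilon_{l+1})$. Thus at most $\binom{s-1}{r}(2s)^{r+1}$ pairs $(\sigma,\epsilon)$ have a given $r$. Summing over $r$,
$$\mathbb EU^2\le\frac{2s\,d^{s-1}(1+2s/\sqrt d)^{s-1}}{(N)_s}\le2s\,(3d)^{s-1}(2/N)^s .$$
The triangle inequality in $L^2$ over the $2^j-1$ terms completes the proof. ∎
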